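# Real Support Sets and Minimum Distance Are W[1]-Hard to Approximate within $n^{1-\varepsilon}$ under Randomized Reductions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the problem of finding few attributes that determine the class in the phenomenon behind a binary data set, and not merely in a sample. The phenomenon is given completely, by linear equations over GF(2). For every fixed $\varepsilon>0$, it is W[1]-hard under randomized reductions, with parameter $K$, to distinguish two cases: $K$ of the $n$ attributes determine the class, or every set of at most $Kn^{1-\varepsilon}$ attributes is independent of the class. The same gap holds for detecting dependent attributes. Thus the nearest codeword and minimum distance (Even Set) problems for binary linear codes have no fixed-parameter $n^{1-\varepsilon}$-approximation, unless Clique has a randomized fixed-parameter algorithm. The exponent is best possible. For explicit data with $m$ positive and $m$ negative examples, it is equally hard to tell a support set of size $K$ from a minimum of about $2\log_2 m$, the value for random data.

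## 1 Introduction

Let $\mathbb B=\{0,1\}$, and let $T,F\subseteq\mathbb B^n$ be sets of positive and negative examples. For a set $S$ of attributes, $x[S]$ denotes the projection of $x$ on $S$, and $T[S]$, $F[S]$ denote the projected sets. We call $S$ a *support set* if $T[S]\cap F[S]=\emptyset$ [8].

Boros, Horiyama, Ibaraki, Makino and Yagiura [7] pointed out that a support set of a sample may be an accident. With $m$ random examples in each class, their first moment estimate places the appearance of support sets of size $s$ at

$$m^2\approx 2^s\ln\binom ns. \tag{1}$$

Their aim was to find *real* support sets, which belong to the phenomenon that produced the data. They also asked for ways to recognize dependent attributes.

The known approximation guarantee does not reach this aim. If $K$ attributes suffice, the greedy algorithm finds a support set of the sample of size at most $K(1+2\ln m)$. For every $K\ge2$ this exceeds the size given by (1), so the guarantee says nothing about the phenomenon. One may hope that more examples, or a more generous bound on the size, would lead to a real support set.

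We show that this hope fails, unless Clique has a randomized fixed-parameter algorithm. Suppose that an algorithm is given the entire phenomenon, is promised that $K$ attributes determine the class, and may spend $g(K)$ times a polynomial amount of time, for any computable $g$. It still cannot always find $Kn^{1-\varepsilon}$ attributes that carry *any* information about the class. Keeping all attributes gives ratio $n$, so the exponent is optimal.

Our phenomena are linear. For them, finding a smallest real support set is the *nearest codeword problem*, and finding a smallest dependent set of attributes is the *minimum distance problem*, also called Even Set. Bhattacharyya et al. [6] proved that both are W[1]-hard to approximate within any constant, the latter under randomized reductions. Later work treated all finite fields [4], deterministic reductions [12] and tight running times [10]. We know of no earlier result, under a worst-case assumption, in which the factor grows like a power of $n$ while $K$ stays bounded.

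When $K$ is unrestricted, the classical hardness factor for both problems is $2^{\log^{1-\varepsilon}n}$, under quasi-polynomial reductions [3, 9]. NP-hardness within a fixed power of $n$ has recently been announced for the nearest codeword and closest vector problems [15]. Such results need instances with unbounded optimum. On the positive side, the nearest codeword can be approximated within $O(n/\log n)$ [2, 5].

The proof has two steps. In Section 3 we restrict a product code to a sparse random set of positions. This turns an exact instance into one whose gap is a small power of its length. The code is a Tanner code [18] on a threshold graph in the sense of Lin [13], and linear constraints on both sides of such a graph already occur in [6]. The additional observation is that a random threshold graph has no dense subgraphs up to a polynomial size.

In Section 4 we raise the exponent to $1-\varepsilon$. Ordinary tensor powers [9] leave the exponent unchanged. We keep instead a family of compressed copies of a tensor power, with different resolutions in different directions. The compression maps are the sparse matrices of expander codes [16], and the index set resembles that of Smolyak's sparse grids [17]. Section 5 derives the hardness results, including one for explicit data at the threshold (1).

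## 2 Linear phenomena and codes

All linear algebra is over GF(2) unless stated otherwise. The number of ones in a vector or array $z$ is its *weight* $|z|$. A *code* of length $N$ is a subspace $C\subseteq\mathbb B^N$, given by linear equations. Its *distance* $d(C)$ is the least weight of a nonzero word, with $d(\{0\})=\infty$. Appending coordinates that are required to be zero does not change the distance. We call this *padding*.

A *linear phenomenon* consists of an $r\times n$ matrix $A$ and a nonzero vector $t$ in its column space. An example is generated by drawing $u\in\mathbb B^r$ uniformly and setting

$$x=u^{\top}A,\qquad y=u^{\top}t .$$

Here $x$ is the attribute vector and $y$ is the class. A set $S$ is a *real support set* if $x[S]$ determines $y$ for all $u$. Let $A_S$ denote the columns of $A$ indexed by $S$.

**Lemma 1** *If $t$ lies in the span of $A_S$, then $y$ is a parity of attributes in $S$. Otherwise $y$ is independent of $x[S]$. If the columns of $A_S$ together with $t$ are linearly independent, then $(x[S],y)$ is uniformly distributed.*

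Proof: If $t=Az$ with $z$ supported in $S$, then $y=\sum_jx_jz_j$. Otherwise some $u_0$ is orthogonal to $A_S$ and has $u_0^\top t=1$. Adding $u_0$ to $u$ then changes $y$ and preserves $x[S]$. In the last case the linear map $u\mapsto(x[S],y)$ is onto, so it preserves uniformity. ■

Hence the size of a smallest real support set is the least weight of a solution of $Az=t$. This equals the Hamming distance from any one solution to the code $\ker A$.

An algorithm is *fixed-parameter* (FPT) if its time on an input $I$ with parameter $k$ is at most $g(k)|I|^{O(1)}$ for a computable $g$. Even Set asks, for a code $C$ and a parameter $k\geq 1$, whether $d(C)\le k$. We use only one hardness result from the literature.

**Theorem 1** ([6]) *Even Set is W[1]-hard under randomized FPT reductions. In particular, a bounded-error randomized FPT algorithm for Even Set would give one for Clique.*

We say that it is *hard to distinguish* cases (a) and (b) if a randomized FPT reduction maps yes-instances of Even Set to case (a), and no-instances to case (b), each with probability at least $0.9$. The new parameter $K$ must be a computable function of $k$.

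## 3 Probabilistic construction of a polynomial gap

Given $k\ge1$, put

$$\mu=(k+1)(4k+1)=k(4k+5)+1,\qquad w=4k\mu^2 .$$

Let $L>16\mu^4$ be a power of two, let $M=L^\mu$, and let $C_0$ be a code of length $M$.

We need an auxiliary BCH code $D$ of length $M$. Index its coordinates by the elements $\xi$ of the field GF($M$). The *syndrome* of $z\in\mathbb B^M$ is

$$\Big(\sum_\xi z_\xi\,\xi^i\Big)_{i=0,1,\dots,\mu-1},$$

where $0^0=1$, and $D$ consists of the words with zero syndrome. Vandermonde matrices are nonsingular, so $d(D)>\mu$. There are at most $M^\mu=L^{\mu^2}$ syndromes.

Choose a set $\Gamma$ of cells of an $M\times M$ matrix by taking each cell independently with probability $p=L^{-(4k+5)}$. Note that $Mp^k=L$. Let $C_1$ be the code of length $M^2$ formed by all binary matrices such that

1. every column belongs to $C_0$,
2. every row belongs to $D$,
3. all entries outside $\Gamma$ are zero.

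**Theorem 2** *With probability at least $1-4/L$, the following holds. If $d(C_0)\le k$, then $d(C_1)\le w$. If $d(C_0)>k$, then $d(C_1)>L$.*

Proof: Suppose first that $c\in C_0$ has $1\le|c|\le k$. Let $W$ be the set of columns $j$ such that $(i,j)\in\Gamma$ whenever $c_i=1$. Its size is binomial with mean at least $L$. By Chebyshev's inequality, $|W|\ge L/2$ with probability at least $1-4/L$.

In that event, put $v=2\mu^2$. Since $L>4v^2$,

$$\binom{|W|}{v}\ge\Big(\frac{L}{2v}\Big)^{v}>L^{v/2}=L^{\mu^2}.$$

Thus two different $v$-subsets of $W$ have the same syndrome. Their symmetric difference gives a nonzero $z\in D$ supported in $W$, with $|z|\le2v$. The matrix $cz^\top$ is a nonzero word of $C_1$ of weight at most $2vk=w$.

Suppose next that $d(C_0)>k$. Call a set of $h\geq1$ cells *crowded* if it meets at most $h/\mu$ rows and at most $h/(k+1)$ columns. In a word of $C_1$, each nonzero row has more than $\mu$ ones and each nonzero column has at least $k+1$ ones. So the support of a nonzero word is a crowded subset of $\Gamma$.

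A crowded set can be specified by listing its rows, then its columns, and then its $h$ cells among the at most $h^2$ intersections. For $h\le L$, the number of crowded sets of size $h$ is therefore at most

$$M^{h/\mu}\,M^{h/(k+1)}\,h^{2h}\le L^{h}L^{(4k+1)h}L^{2h}=L^{(4k+4)h}.$$

Each lies in $\Gamma$ with probability $L^{-(4k+5)h}$. Hence $d(C_1)\le L$ has probability at most $\sum_{h\ge1}L^{-h}\le4/L$. ■

The distance obtained is the length raised to the power $1/(2\mu)$, an exponent that tends to zero as $k$ grows. The next section brings it close to one.

## 4 Amplification of the gap

Throughout this section $a\ge b\ge7$ are integers, $\Delta\ge a$ is a power of two, and $Q=\Delta^a$. We start from a code $C_1$ of length $Q$. If its distance is at least $\Delta^b$, then its $a$-th tensor power has distance at least $Q^b$, but length $Q^a$. We shall retain almost this distance with length only $Q^{b+1}$.

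### 4.1 Compression maps

For $3\le l\le a$ we use linear maps $P_l:\mathbb B^{\Delta^l}\to\mathbb B^{\Delta^{l-1}}$ satisfying

$$|P_lz|\le8|z|\quad\text{for all }z, \tag{2}$$

$$|P_lz|\ge|z|\quad\text{whenever }|z|\le\Delta^{l-2}. \tag{3}$$

They are supplied by a standard expansion estimate, proved in the Appendix.

**Lemma 2** *Let $\Delta\ge2^{20}$. Choose the columns of $P_l$ independently, each as the sum of eight independent uniformly random unit vectors. Then (2) holds, and (3) holds with probability at least $1-2^{20}/\Delta$.*

Fix maps satisfying (2) and (3). For $z\in\mathbb B^Q$ define its compressed versions by

$$z^{(a)}=z,\qquad z^{(l-1)}=P_lz^{(l)}\quad(l=a,a-1,\dots,3).$$

Thus $z^{(l)}$ has length $\Delta^l$.

### 4.2 A truncated tensor power

Write $\|\lambda\|=\lambda_1+\dots+\lambda_a$, and let

$$\Lambda=\{\lambda\in\{2,3,\dots,a\}^a \mid \|\lambda\|\le ab\}.$$

Let $\lambda[j,l]$ denote $\lambda$ with its $j$-th entry replaced by $l$.

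For each $\lambda\in\Lambda$ we introduce a binary array $Z_\lambda$ of format $\Delta^{\lambda_1}\times\dots\times\Delta^{\lambda_a}$. A *$j$-line* of an array is a vector obtained by fixing all indices except the $j$-th. The *density* $\delta(Z)$ is the fraction of entries of $Z$ equal to one.

The code $C_2$ consists of the families $(Z_\lambda)_{\lambda\in\Lambda}$ that satisfy the following linear conditions for all $\lambda$ and $j$.

(i) If $\lambda_j\ge3$, then applying $P_{\lambda_j}$ to every $j$-line of $Z_\lambda$ gives $Z_{\lambda[j,\lambda_j-1]}$.

(ii) If $\lambda_j=a$, then every $j$-line of $Z_\lambda$ belongs to $C_1$.

There are at most $a^a\le Q$ arrays, each with at most $\Delta^{ab}=Q^b$ entries. We pad $C_2$ to length exactly $Q^{b+1}$.

**Lemma 3** *If $d(C_1)\le w$ and $8^aw\le\Delta$, then $d(C_2)\le(a\,8^aw)^a$.*

Proof: Take a nonzero $c\in C_1$ with $|c|\le w$. By (2), every $c^{(l)}$ has weight at most $8^aw\le\Delta$. Hence (3) applies at each compression, and every $c^{(l)}$ is nonzero. The arrays

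$$Z_\lambda=c^{(\lambda_1)}\otimes\dots\otimes c^{(\lambda_a)}$$

are nonzero and satisfy (i) and (ii). Their total weight is at most $a^a(8^aw)^a$. ■

**Lemma 4** *If $d(C_1)\ge\Delta^b$, then $d(C_2)>Q^{b-6}$.*

Proof: Let $(Z_\lambda)$ be a nonzero word of $C_2$. We first find a dense array in it, and then move to larger arrays while losing little density.

*Finding a dense array.* Choose $\lambda$ with $Z_\lambda\ne0$ and $\|\lambda\|$ minimum, and let $z$ be a nonzero $j$-line of $Z_\lambda$. If $\lambda_j\ge3$, then (i) and minimality give $P_{\lambda_j}z=0$, so $|z|>\Delta^{\lambda_j-2}$ by (3). If $\lambda_j=2$, then $|z|\ge1=\Delta^{\lambda_j-2}$. Thus every nonzero line, in every direction, has density at least $\Delta^{-2}$. It follows that

$$\delta(Z_\lambda)\ge\Delta^{-2a}. \tag{4}$$

Indeed, one nonzero line in the last direction shows that at least a $\Delta^{-2}$ fraction of the slices across it are nonzero. Induction on the dimension applies to each of these slices.

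*Every codeword is dense at a high level.* We claim that each nonzero $z\in C_1$ has a level $l$ with

$$b\le l\le a\quad\text{and}\quad|z^{(l)}|\ge\Delta^{l-2}. \tag{5}$$

Start at $l=a$, and decrease $l$ as long as $|z^{(l)}|<\Delta^{l-2}$. By (3) the weight does not drop in any of these steps, so it remains at least $|z|\ge\Delta^b$. The process therefore stops at some $l\ge2$. At that level $\Delta^l\ge|z^{(l)}|\ge\Delta^b$, which proves (5).

*Moving to a larger array.* Suppose that $Z_\lambda\ne0$ and $\|\lambda\|\le ab-a$. Then $\lambda_j<b$ for some $j$. Moreover, $\lambda[j,l]\in\Lambda$ for all $2\le l\le a$.

Put $Y=Z_{\lambda[j,a]}$. By (ii), each $j$-line $z$ of $Y$ is in $C_1$. By (i), the corresponding $j$-line of $Z_{\lambda[j,l]}$ is $z^{(l)}$. At least a $\delta(Z_\lambda)$ fraction of the $j$-lines of $Z_\lambda$ are nonzero, so the same is true of $Y$.

Assign to each nonzero $j$-line of $Y$ a level satisfying (5). Some level $l\ge b$ is assigned to at least a $1/a$ fraction of them. For this $l$,

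$$\delta(Z_{\lambda[j,l]})\ \ge\ \frac{\delta(Z_\lambda)}{a\Delta^2}\ \ge\ \Delta^{-3}\,\delta(Z_\lambda). \tag{6}$$

Start from the array in (4), and repeat this move while $\|\lambda\|\le ab-a$. Each move replaces an entry of $\lambda$ smaller than $b$ by one that is at least $b$, so there are at most $a$ moves. The final array has $\|\lambda\|>ab-a$. By (4) and (6) its density is at least $\Delta^{-5a}$. Its weight therefore exceeds $\Delta^{ab-6a}=Q^{b-6}$. ■

### 4.3 The reduction

**Theorem 3** *Fix an integer $b\ge7$. A randomized FPT algorithm transforms an Even Set instance $(C_0,k)$ into integers $Q\ge K\ge6$ and a code $C$ of length $Q^{b+1}$, where $K$ depends only on $k$ and $b$. With probability at least $0.99$,*

$$d(C_0)\le k\ \Longrightarrow\ d(C)\le K,\qquad\quad d(C_0)>k\ \Longrightarrow\ d(C)>Q^{b-6}.$$

Proof: Let $n_0$ be the length of $C_0$, and take $\mu$ and $w$ as in Section 3. Put

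$$a=2\mu b,\qquad\Delta_0=a\,8^aw,\qquad K=\Delta_0^{\,a}.$$

Let $\Delta$ be the least power of two with $\Delta\ge\Delta_0$ and $\Delta^{\mu b}\ge n_0$. Set $L=\Delta^b$, $M=L^\mu$ and $Q=M^2=\Delta^a$. Then $K\le Q$ and $L>w^2\ge16\mu^4$.

Pad $C_0$ to length $M$ and construct $C_1$ as in Section 3. Draw the maps $P_l$ as in Lemma 2, and let $C=C_2$. The two implications follow from Theorem 2 and Lemmas 3 and 4. Since $a\ge140$, the failure probability is at most $4/L+2^{20}a/\Delta<0.01$.

Finally, $M\le(2\Delta_0)^{\mu b}n_0$. All equations can be written down in time polynomial in the input size and $Q^{b+1}$. For fixed $b$, this is an FPT bound. ■

## 5 Non-approximability results

### 5.1 Essential and dependent attributes

**Theorem 4** *For every fixed $0<\varepsilon<1$, it is hard to distinguish the following cases for a linear phenomenon with $n$ attributes and a parameter $K$.*

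(a) *There is a real support set of size at most $K$.*

(b) *For every $S$ with $|S|\le Kn^{1-\varepsilon}$, the pair $(x[S],y)$ is uniformly distributed.*

Proof: Apply Theorem 3 with $b=\lceil9/\varepsilon\rceil$. Let $C'$ be the direct sum of five copies of $C$ and the repetition code $\{\mathbf 0,\mathbf 1\}$ of length $Q^{b+1}$. Its length is $n=6Q^{b+1}\le Q^{b+2}$, so

$$Kn^{1-\varepsilon}\le Q^{1+(b+2)(1-\varepsilon)}\le Q^{b-6}. \tag{7}$$

Let $H$ be a matrix with kernel $C'$. Choose a row $\varphi$ uniformly at random on the first five blocks, and equal to $(1,0,\dots,0)$ on the sixth. Form $A$ by appending $\varphi$ to $H$, and let $t=(0,\dots,0,1)^\top$. Then $Az=t$ means that $z\in C'$ and $\varphi z=1$. The all-one word of the sixth block is a solution, so $(A,t)$ is a linear phenomenon.

If $d(C)\le K$, each of the first five blocks contains a nonzero word of weight at most $K$. With probability $31/32$, one of these five words has $\varphi z=1$. Lemma 1 then gives (a).

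If $d(C)>Q^{b-6}$, then also $d(C')>Q^{b-6}$. Since $t\neq0$, a linear dependence among $t$ and the columns of $A_S$ would give a nonzero word of $C'$ supported in $S$. Hence (7) and Lemma 1 give (b). In both cases the success probability exceeds $0.95$. ■

**Theorem 5** *For every fixed $0<\varepsilon<1$, it is hard to distinguish $d(C)\le K$ from $d(C)>Kn^{1-\varepsilon}$, for a code $C$ of length $n$ and a parameter $K$.*

Proof: Apply Theorem 3 with $b=\lceil9/\varepsilon\rceil$. Inequality (7) also holds for $n=Q^{b+1}$. ■

To interpret this, generate attributes by $x=u^\top H$, where $\ker H=C$. In the first case, some attribute is a parity of fewer than $K$ others. In the second, any $Kn^{1-\varepsilon}$ or fewer attributes are independent unbiased bits.

### 5.2 Consequences for algorithms

**Corollary 1** *Assume that Clique has no bounded-error randomized FPT algorithm, and fix $\varepsilon>0$. Then none of the following exists, even with bounded-error randomization.*

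1. *An FPT algorithm that, given $K$ and a linear phenomenon with a real support set of size at most $K$, finds a set $S$ of at most $Kn^{1-\varepsilon}$ attributes such that $x[S]$ is not independent of $y$.*
2. *An $n^{1-\varepsilon}$-approximation algorithm for the nearest codeword or minimum distance problem on binary codes of length $n$ that is FPT in a given upper bound $K$ on the optimum.*
3. *A polynomial-time $n^{1/2-\varepsilon}$-approximation algorithm for the Euclidean closest vector problem in lattices of rank $n$.*

Proof: We may assume $\varepsilon<1$. By Lemma 1, the output of an algorithm as in 1 can be checked by Gaussian elimination. Hence an algorithm as in 1 or 2 distinguishes the cases of Theorem 4 or Theorem 5. After independent repetitions, this decides Even Set with bounded error. By Theorem 1, this contradicts the assumption.

For 3, take a binary solution $z_0$ of $Az=t$ in Theorem 4, and the lattice $\{v\in\mathbb Z^n\mid Av\equiv0 \pmod 2\}$. For a lattice vector $v$, the reduction of $z_0-v$ modulo 2 solves $Az=t$ and has weight at most $\|z_0-v\|_2^2$. Conversely, each binary solution $z$ gives the lattice vector $z_0-z$. So the squared distance from $z_0$ to the lattice is the least weight of a solution, and Theorem 4 gives a gap of $n^{(1-\varepsilon)/2}$. ■

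Part 1 also covers algorithms that see only examples, since examples can be generated from $(A,t)$. The exponent in part 3 approaches $1/2$, and a factor of order $\sqrt n$ already places that problem in NP $\cap$ coNP [1].

A saving in the exponent that vanishes as $K$ grows is possible, by a simple partition argument. Split the attributes into $\lceil n^{1/K}\rceil$ groups of nearly equal size. Test each union of $K$ groups by Gaussian elimination. This takes at most $2^Kn$ tests. If a real support set of size at most $K$ exists, it finds one of size at most $2Kn^{1-1/K}$.

### 5.3 Explicit data sets

We return to data given as lists of examples. Here the greedy algorithm limits any hardness factor to a logarithm. Near-logarithmic parameterized hardness is known for set cover [11, 14], which is a special case [7]. Theorem 4 lets us reach the threshold (1) itself. The following first moment estimate is of the kind used in [7], and is proved in the Appendix.

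**Lemma 5** *Let $s=\lfloor2\log_2m-2\log_2\log_2m-3\rfloor$, and suppose $s\le n\le m$. Draw $m$ positive and $m$ negative examples independently, each with a uniform projection on every set of $s$ attributes. The probability that a support set of size at most $s$ exists tends to zero as $m\to\infty$.*

**Theorem 6** *Fix an integer $c\ge1$. For data with $n$ attributes and $m=n^c$ examples in each class (repetitions allowed), and a parameter $K$, it is hard to distinguish the following cases.*

(a) *There is a support set of size at most $K$.*

(b) *Every support set has size greater than $2\log_2m-2\log_2\log_2m-3$.*

Proof: Apply Theorem 4 with $\varepsilon=1/2$. By padding the Even Set instance, we may assume that $n$ exceeds any prescribed constant. In particular, the number $s$ of Lemma 5 is at most $\sqrt n$. Draw $m$ examples from each class, by fixing the last bit of $u$. A real support set is a support set of the sample, which gives (a). In the other case Lemma 5 applies, and for large $n$ it adds less than $0.05$ to the failure probability. ■

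For $m=n^c$, the solution of (1) differs from the bound in (b) by a constant depending only on $c$. Moreover, in case (b) of Theorem 4 the expected number of support sets of each size up to $\sqrt n$ is exactly that of the random model of [7].

## 6 Conclusion and discussion

Unless Clique has a randomized FPT algorithm, essential and dependent attributes cannot be approximated within $n^{1-\varepsilon}$ in FPT time, even when the phenomenon is completely known. The difficulty lies in selecting attributes: for a linear phenomenon, Gaussian elimination immediately gives a rule that predicts the class without error. Several questions remain.

1. Our reductions are randomized. Explicit constructions of $\Gamma$ and of the maps $P_l$ would make Theorem 3 deterministic.

2. The new parameter is $K=2^{O(k^4/\varepsilon^2)}$, so the proof does not give a running time lower bound of $n^{\Omega(K)}$. The true tradeoff between time and ratio is open.

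3. The hidden logic of our instances is a parity function. It would be useful to know which restrictions on the logic, or on the dependence among attributes, allow small real support sets to be found.

## References

[1] D. Aharonov and O. Regev, Lattice problems in NP ∩ coNP, *Journal of the ACM*, 52 (2005) 749-765.

[2] N. Alon, R. Panigrahy and S. Yekhanin, Deterministic approximation algorithms for the nearest codeword problem, APPROX-RANDOM, 2009.

[3] S. Arora, L. Babai, J. Stern and Z. Sweedyk, The hardness of approximate optima in lattices, codes, and systems of linear equations, *Journal of Computer and System Sciences*, 54 (1997) 317-331.

[4] H. Bennett, M. Cheraghchi, V. Guruswami and J. Ribeiro, Parameterized inapproximability of the minimum distance problem over all fields and the shortest vector problem in all $\ell_p$ norms, ACM Symposium on Theory of Computing, 2023.

[5] P. Berman and M. Karpinski, Approximating minimum unsatisfiability of linear equations, ACM-SIAM Symposium on Discrete Algorithms, 2002.

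[6] A. Bhattacharyya, É. Bonnet, L. Egri, S. Ghoshal, Karthik C. S., B. Lin, P. Manurangsi and D. Marx, Parameterized intractability of Even Set and Shortest Vector Problem, *Journal of the ACM*, 68(3) (2021).

[7] E. Boros, T. Horiyama, T. Ibaraki, K. Makino and M. Yagiura, Finding small sets of essential attributes in binary data, DIMACS Technical Report 2000-10, 2000.

[8] Y. Crama, P. L. Hammer and T. Ibaraki, Cause-effect relationships and partially defined Boolean functions, *Annals of Operations Research*, 16 (1988) 299-326.

[9] I. Dumer, D. Micciancio and M. Sudan, Hardness of approximating the minimum distance of a linear code, *IEEE Transactions on Information Theory*, 49 (2003) 22-37.

[10] R. Gupta, B. Lin and X. Zheng, Tight lower bound for approximating parametrized maximum likelihood decoding under ETH, arXiv:2605.08797, 2026.

[11] V. Guruswami and X. Ren, Almost optimal FPT inapproximability for k-SetCover, arXiv:2609.19685, 2026.

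[12] S. Hirahara, B. Lin, Y. Liu and K. Ogitsuka, Deterministic parameterized inapproximability of the shortest vector and minimum distance problems, arXiv:2611.26273, 2026.

[13] B. Lin, The parameterized complexity of the k-biclique problem, *Journal of the ACM*, 65(5) (2018).

[14] B. Lin and X. Zheng, Near-logarithmic inapproximability of parameterized set cover, arXiv:2609.19623, 2026.

[15] OpenAI, Ten advances in mathematics and theoretical computer science, manuscript, 2026.

[16] M. Sipser and D. A. Spielman, Expander codes, *IEEE Transactions on Information Theory*, 42 (1996) 1710-1722.

[17] S. A. Smolyak, Quadrature and interpolation formulas for tensor products of certain classes of functions, *Soviet Mathematics Doklady*, 4 (1963) 240-243.

[18] R. M. Tanner, A recursive approach to low complexity codes, *IEEE Transactions on Information Theory*, 27 (1981) 533-547.

## Appendix: Proofs of lemmas

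In a sequence of draws, call a draw a *repeat* if it equals an earlier one.

**Proof of Lemma 2:** Every column has weight at most eight, which gives (2).

Fix $z$ of weight $h$ with $1\le h\le\Delta^{l-2}$, and put $q=\Delta^{l-1}/h\ge\Delta$. The vector $P_lz$ is a sum of $8h$ independent random unit vectors. A draw that is not a repeat raises the weight of the partial sum by one, and a repeat lowers it by at most one. So $|P_lz|<h$ requires at least $3h$ repeats.

Given the earlier draws, each draw is a repeat with probability at most $8/q$. Hence

$$\mathbf{Prob}(|P_lz|<h)\le2^{8h}(8/q)^{3h}.$$

The number of vectors of weight $h$ is $\binom{\Delta^l}{h}\le(3\Delta q)^h\le(3q^2)^h$. The probability that one of them violates (3) is at most $(3\cdot2^{17}/q)^h\le(2^{19}/\Delta)^h$. Summing over $h\ge1$ gives at most $2^{20}/\Delta$. ■

**Proof of Lemma 5:** A superset of a support set is a support set, so it suffices to consider sets $S$ of size exactly $s$. For large $m$ we have

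$$16m\le2^s\le\frac{m^2}{8(\log_2m)^2}.$$

If $|T[S]|<m/2$, then more than half of the positive projections are repeats. This has probability at most $2^m(m/2^s)^{m/2}\le2^{-m}$.

If $|T[S]|\ge m/2$, then all negative projections avoid $T[S]$ with probability at most

$$\big(1-m/2^{s+1}\big)^m\le\exp(-m^2/2^{s+1})\le\exp(-4(\log_2m)^2).$$

There are at most $m^s\le\exp(2(\log_2m)^2)$ sets $S$. The union bound therefore tends to zero. ■
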